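# The Price of Feedback in Online Statistical Learning in Reproducing Kernel Hilbert Space With Non-Stationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the guarantees of Chen, Li and Zhang for online regularized learning in a reproducing kernel Hilbert space (RKHS) can be improved. Their model lets the inputs depend on past observations, and we show that this feedback has a polynomial cost. Under persistence of excitation at level $r$, every gradient algorithm with deterministic coefficients has worst-case mean square error at least of order $\min\{1,1/(nr^2)\}$. This holds already in dimension three, where the statistical order is $1/(nr)$. The bound covers arbitrary gains, momentum and averaging, and the plain recursion attains it. For periodic Sobolev and Gaussian kernels, we then find the exact error exponents of the regularized recursion and its average as functions of the drift of the input law. When the inputs are independent of the noise, drift costs nothing.

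## I. Introduction

In identification and control, the next input is usually chosen after the last output has been seen. Chen, Li and Zhang ([1]) allow such feedback. They prove consistency of the online regularized algorithm under an RKHS persistence of excitation (PE) condition and slow variation of a random regularization path. They also give a rate, and propose averaging, the heavy-ball method and Nesterov's method as ways to accelerate. We ask what the best rate is and whether these techniques improve it.

### I.1 Online learning in RKHS

For independent and identically distributed (i.i.d.) data, Tarrès and Yao ([2]) obtained rates that do not depend on the eigenvalues of the kernel. Dieuleveut and Bach ([3]) and Guo and Shi ([4]) obtained faster rates from eigenvalue decay, and the minimax exponents are known ([5]). Smale and Zhou ([6]) treated independent inputs with convergent marginals. These works exclude feedback.

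### I.2 Stochastic approximation with non-i.i.d. data

Bresler et al. ([7]) showed that tail-averaged stochastic gradient descent can lose a factor of the mixing time on Markovian data. Huo, Chen and Xie ([8]) found a bias proportional to the gain. A bias of the order of its square root occurs for nonsmooth mean fields ([9]), and lack of smoothness can defeat averaging ([10]). These are the closest precedents for the mechanism of Section V. In our setting the loss is quadratic, and the inputs move the bias into a weakly excited direction, where it is amplified.

### I.3 Finite-dimensional estimation and lower bounds

The conditional PE condition is due to Guo ([11]), and least squares tolerates feedback ([12]). Momentum in non-stationary problems is studied in [13] and [14]. Vasin and Gasnikov ([15]) used potential theory to obtain lower bounds for gradient methods with relative errors. We also use complex analysis, together with the observation of Knyazev and Lashuk ([16]) that a varying symmetric matrix can rotate a given vector. The new step is to control the growth of the algorithm's error polynomial by the noise in its iterates instead of by its degree.

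### I.4 Main contributions

- We find the minimax risk, up to absolute constants, of all gradient algorithms with deterministic coefficients under PE. To our knowledge, no earlier result separates this whole class from least squares in well-specified regression of fixed dimension.
- We show that the exponent $\tau_1-3\tau_2$ in the mean square bound of [1, Corollary IV.1] cannot be raised beyond $\tau_1-\tau_2$, even for a periodic Gaussian kernel with averaging. This value is attained for excitation windows of length one.
- We find exactly how slowly the input law must vary for the recursion, and for its average, to keep the i.i.d. minimax exponent.

Sections II and III give the model and the algorithms. Section IV treats general data streams, and Section V slowly time-varying ones. Section VI gives an example, and Section VII concludes. Proofs are in the appendices.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the RKHS $\mathscr H_K$, and $K_x=K(\cdot,x)$. The symbol $\succeq$ denotes the operator order. Positive constants $c,C$ may change from line to line. They do not depend on $n$, the stream or the target.

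## II. Statistical learning model in RKHS

The observations are
$$y_k=f^\star(x_k)+v_k,\qquad k\in\mathbb N .$$

**Assumption II.1.** The kernel $K$ is continuous on a compact set $\mathscr X$, with $K(x,x)\le1$, and $f^\star\in\mathscr H_K$. The data are adapted to a filtration $\{\mathcal F_k\}$. Both $v_k$ and $v_kK_{x_k}$ are martingale differences, and $\mathbb E[v_k^2|\mathcal F_{k-1}]\le1$.

This is the model of [1] with normalized constants, and it is assumed throughout. Put $H_k=K_{x_k}\otimes K_{x_k}$ and $T_k=\mathbb E[H_k|\mathcal F_{k-1}]$.

**Assumption II.2.** For a fixed strictly positive compact operator $R$ and a fixed $s\in(0,1/2]$, we have $T_k\succeq R/2$ a.s. for all $k$, and $f^\star=R^sg$ with $\|g\|\le1$.

The first part is the RKHS PE condition with window length one. It implies that condition for every longer window.

**Definition II.1.** A stream is *exogenous* if $\mathbb E[v_iv_k|x_0,x_1,\dots]$ is zero for $i\ne k$ and at most one for $i=k$.

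White noise independent of the input sequence is an example, however dependent the inputs are. In all our lower bounds, $v_k$ is a fair sign independent of $x_k$ and of the past. Only later inputs depend on it.

## III. Online learning algorithms in RKHS

The algorithm of [1] is
$$f_{k+1}=f_k-a_k\big((f_k(x_k)-y_k)K_{x_k}+\lambda_kf_k\big),\qquad f_0=0. \tag{1}$$
Its tail average $\bar f_n$ is the mean of $f_k$ over $n/2\le k<n$.

**Condition III.1.** $a_k=\alpha_1(k+1)^{-\tau_1}$ and $\lambda_k=\alpha_2(k+1)^{-\tau_2}$, where $\alpha_1,\alpha_2,\tau_1,\tau_2>0$ and $\tau_1+\tau_2<1$.

We do not impose the restriction $3\tau_2<\tau_1$ of [1].

**Definition III.1.** A *linear gradient algorithm* with horizon $n$ is a recursion
$$f_k=\sum_{i<k}c_{ki}\,(y_i-f_i(x_i))K_{x_i},\qquad 0\le k\le n, \tag{2}$$
with arbitrary deterministic real coefficients. Its output is $f_n$.

**Remark III.1.** The points $f_0,\dots,f_{n-1}$ are only the places where gradients are evaluated, and they need not be accurate or stable. The class contains (1), the heavy-ball and Nesterov methods, mini-batches, scheduled restarts and infinite-memory momentum ([17]), each with any averaging. It excludes data-dependent coefficients, matrix gains and reuse of samples. ■

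## IV. Convergence analysis and its limits

We begin with two upper bounds that need no slow variation.

**Proposition IV.1.** *For the algorithm (1), suppose that Assumption II.2 and Condition III.1 hold.*

*(i) $\mathbb E\|f_n-f^\star\|^2\le C(\lambda_n^{2s}+a_n/\lambda_n)$.*

*(ii) Let $\{e_j\}$ be an orthonormal basis of $\mathscr H_K$ with $\sup_xe_j(x)^2\le2\mu_j$, and put $\mathcal D(\nu)=\sum_j\log(1+\mu_j/\nu)$. For exogenous streams,*
$$\mathbb E\|f_n-f^\star\|^2\le C\big(\lambda_n^{2s}+a_n\mathcal D(\lambda_n)\big).$$

*Proof.* See Appendix A.

Part (ii) benefits from a small effective dimension $\mathcal D$. The next theorem shows that, under feedback, no linear gradient algorithm can benefit even from dimension three.

**Theorem IV.1.** *Let $K(x,x')=x^\top x'$ on the unit ball of $\mathbb R^3$, and let $0<r\le1/72$, $b>0$ and $n\ge1$. For every linear gradient algorithm there are a target with $\|f^\star\|\le b$ and a stream with $T_k\succeq rI$ for all $k$ such that*
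$$\mathbb E\|f_n-f^\star\|^2\ge10^{-5}\min\Big\{b^2,\frac1{nr^2}\Big\}.$$
*For $b=1$, the algorithm (1) with $\lambda_k=0$ and $a_k=2/(rk+4)$ has mean square error at most $8/(nr^2)$ on every such stream.*

*Proof.* See Appendix A.

**Remark IV.1.** The upper bound is the classical one for strongly convex stochastic optimization ([18]). There it is unimprovable because the gradient noise may be large in flat directions. In our streams the additive gradient noise $v_kx_k$ has covariance exactly $T_k$, so that argument is unavailable. Indeed, for bounded noise, ridge regression achieves order $1/(nr)$ up to logarithms, with high probability (see [12]). The extra factor $1/r$ is a limitation of the algorithms. ■

**Corollary IV.1.** *There are a continuous kernel on $[0,1]$ and an operator $R$ for which the following hold under Assumption II.2, for every $s\in(0,1/2]$ and $\varepsilon>0$.*

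*(i) Every linear gradient algorithm has worst-case mean square error at least $cn^{-s/(1+s)-\varepsilon}$.*

*(ii) A tuning of (1) achieves $Cn^{-s/(1+s)+\varepsilon}$ on all streams.*

*(iii) A tuning of (1) achieves $Cn^{-2s/(1+2s)+\varepsilon}$ on all exogenous streams.*

*Proof.* See Appendix A.

Thus none of the three acceleration techniques proposed in [1] improves the exponent that PE guarantees.

## V. Special case with slowly time-varying input distributions

The streams of Section IV change abruptly, and their covariances range widely. We now consider standard kernels and nearly uniform input laws that change slowly.

Let $\mathscr X=[0,1]$ with its endpoints identified, and
$$K(x,x')=\sum_{j\in\mathbb Z}\mu_j\cos 2\pi j(x-x'),\qquad \mu_j=\mu_{-j}>0,\quad\sum_j\mu_j\le1.$$
Let $R$ be the Fourier multiplier with symbol $\mu_j$, which is the covariance operator of the uniform law. In the *Sobolev case*, $\mu_j\asymp(1+|j|)^{-1/\beta}$ with $0<\beta<1$. In the *Gaussian case*, $\mu_j$ is proportional to $\exp(-\varkappa j^2)$ with $\varkappa>0$, and we set $\beta=0$.

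**Assumption V.1.** Given $\mathcal F_{k-1}$, the input $x_k$ has a density $\rho_k$ with values in $[1/2,3/2]$. For a fixed $\tau_3\ge0$,
$$\|\rho_{k+1}-\rho_k\|_\infty\le\omega_k:=(k+1)^{-\tau_3}\quad\text{a.s.}$$

Write $\mathcal E(\hat f)$ for the supremum of $\mathbb E\|\hat f-f^\star\|^2$ over all streams and targets satisfying Assumptions II.2 and V.1. Put
$$\zeta=\beta\tau_1+(1-\beta)\operatorname{median}\{\tau_1,\ \tau_3,\ \tau_1+\tau_2\}-\tau_2 .$$

**Theorem V.1.** *For the algorithm (1) under Condition III.1, in the Sobolev case,*
$$\mathcal E(f_n)\asymp n^{-2s\tau_2}+n^{-\zeta},$$
$$\mathcal E(\bar f_n)\asymp n^{-2s\tau_2}+n^{-1+(1+\beta)\tau_2}+n^{-\zeta-2(\tau_3-\tau_1-\tau_2)_+}.$$
*In the Gaussian case both formulas hold up to factors $n^{o(1)}$.*

*Proof.* See Appendix B.

**Remark V.1.** The terms involving $\zeta$ are attained with $f^\star=0$. The regularization path is then identically zero, so for $3\tau_2<\tau_1$ all hypotheses of [1, Corollary IV.1] hold. That corollary bounds the mean square error by $Cn^{-(\tau_1-3\tau_2)}\log^3n$. For $\tau_3\le\tau_1$, the true worst-case exponent is $\tau_1-\tau_2$, for every $\beta$ and with or without averaging.

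Our drift norm dominates the dual Hölder norm used in [1], so the lower bounds also hold for that norm. The hard streams depend on $n$, as is usual for uniform bounds. ■

Let $\eta$ and $\bar\eta$ be the suprema, over Condition III.1, of the decay exponents of $\mathcal E(f_n)$ and $\mathcal E(\bar f_n)$. The i.i.d. minimax exponent for $\beta>0$ is $\eta_0=2s/(1+2s+\beta)$ ([5]). We define $\eta_0$ by the same formula for $\beta=0$.

**Corollary V.1.** *We have*
$$\eta=\max\Big\{\frac s{1+s},\ \eta_0\big(\beta+(1-\beta)\min\{\tau_3,1\}\big)\Big\},$$
$$\bar\eta=\max\Big\{\eta,\ \min\Big\{\eta_0,\frac{4s\tau_3}{2+2s+\beta}\Big\}\Big\}.$$
*In particular, $\eta=\eta_0$ if and only if $\tau_3\ge1$, and $\bar\eta=\eta_0$ if and only if $\tau_3\ge\frac{2+2s+\beta}{2+4s+2\beta}$. On exogenous streams, exponents arbitrarily close to $\eta_0$ are achieved for every $\tau_3$.*

*Proof.* See Appendix B.

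## VI. An example

For the periodic Gaussian kernel and $s=1/2$, Corollary V.1 gives the following exponents.

| Drift exponent $\tau_3$ | $[0,\frac12]$ | $[\frac12,\frac23]$ | $[\frac23,\frac34]$ | $[\frac34,1]$ | $[1,\infty)$ |
|---|---|---|---|---|---|
| Last iterate | $1/3$ | $1/3$ | $\tau_3/2$ | $\tau_3/2$ | $1/2$ |
| Tail average | $1/3$ | $2\tau_3/3$ | $2\tau_3/3$ | $1/2$ | $1/2$ |

Averaging helps exactly when $1/2<\tau_3<1$. The bound of [1, Corollary IV.1] gives at most $\min\{\tau_1-3\tau_2,\tau_2\}<1/5$.

## VII. Conclusions

Feedback turns fluctuations of the iterates into a systematic error in weakly excited directions. Under PE alone, no choice of deterministic coefficients prevents this. Slow variation limits the effect, and we have computed by how much for the regularized recursion and its average. The optimal exponent over all linear gradient algorithms under Assumption V.1 remains open.

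## Appendix A. Proofs in Section IV

For the algorithm (1), put $d_k=f_k-f^\star$, $A_k=T_k+\lambda_kI$, $u_k=\mathbb E\|d_k\|^2$ and $\ell_k=\mathbb E\langle T_kd_k,d_k\rangle$. Then
$$d_{k+1}=d_k-a_k(A_kd_k+\lambda_kf^\star)+a_k\xi_k, \tag{A.1}$$
where $\xi_k$ is $(v_k-d_k(x_k))K_{x_k}$ minus its conditional mean. Let
$$\psi(t)=\sup_x\langle(I+tR)^{-1}K_x,K_x\rangle\le1.$$

**Lemma A.1.** *Suppose that Assumption II.2 holds, $a_k\le1/16$ and $0<\lambda_k\le1$. Let the deterministic numbers $t_k,t_{k+1}\ge0$ satisfy*
$$t_{k+1}T_{k+1}\succeq(t_k-a_k/4)_+T_k\quad\text{a.s.}$$
*Put $Q_k=(I+t_kT_k)^{-1}$ and $V_k=\mathbb E\langle Q_kd_k,d_k\rangle$. Then*
$$V_{k+1}\le(1-a_k\lambda_k)V_k-a_k\mathbb E\langle Q_kT_kd_k,d_k\rangle+10a_k\lambda_k^{1+2s}\|g\|^2+8a_k^2\psi(t_k)(1+\ell_k). \tag{A.2}$$

*Proof.* The operator $Q=(I+(t_k-a_k/4)_+T_k)^{-1}$ is $\mathcal F_{k-1}$-measurable and commutes with $A_k$. Since inversion reverses the order and $\|R\|\le2$,
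$$Q_{k+1}\preceq Q,\qquad Q_k\preceq Q\preceq Q_k+\tfrac{a_k}4QT_k,\qquad Q\preceq4(I+t_kR)^{-1}.$$
Put $D=\langle QA_kd_k,d_k\rangle$. Assumption II.2 gives
$$E:=\lambda_k^2\langle A_k^{-1}f^\star,f^\star\rangle\le2\lambda_k^{1+2s}\|g\|^2. \tag{A.3}$$
Expand $\langle Qd_{k+1},d_{k+1}\rangle$ by (A.1), and use
$$2\lambda_k|\langle Qf^\star,d_k\rangle|\le D/4+4E,\qquad\|Q^{1/2}(A_kd_k+\lambda_kf^\star)\|^2\le4(D+E).$$
We obtain
$$V_{k+1}\le V_k-a_k\mathbb ED+5a_k\mathbb EE+a_k^2\mathbb E\langle Q\xi_k,\xi_k\rangle.$$
Finally, $D\ge\langle Q_kA_kd_k,d_k\rangle$ and $\mathbb E\langle Q\xi_k,\xi_k\rangle\le4\psi(t_k)\mathbb E(v_k-d_k(x_k))^2$. ■

Taking $t_k\equiv0$ gives, for all large $k$,
$$u_{k+1}\le(1-a_k\lambda_k)u_k-\tfrac12a_k\ell_k+10a_k\lambda_k^{1+2s}+8a_k^2. \tag{A.4}$$
The last term can be dropped if $v_k=0$. In particular, $u_k\le C(k+1)$.

Whenever Condition III.1 is in force, we take $n$ large and write
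$$a=a_n,\quad\lambda=\lambda_n,\quad n_0=\lceil n/4\rceil,\quad\pi_{i,k}=\prod_{l=i+1}^{k-1}(1-a_l\lambda_l).$$
On $[n_0,2n]$ we have $a_k\asymp a$ and $\lambda_k\asymp\lambda$. For $n/2\le k\le n$,
$$\pi_{n_0-1,k}\le\exp(-cn^{1-\tau_1-\tau_2}),\qquad\sum_{i=n_0}^{k-1}a_i\pi_{i,k}\le1/\lambda . \tag{A.5}$$

**Proof of Proposition IV.1.** Part (i) follows from (A.4) and (A.5).

For (ii), let $\Phi_i$ be the ordered product of $I-a_l(H_l+\lambda_lI)$ over $i<l<n$. Then
$$d_n=d_n'+\sum_{i=n_0}^{n-1}a_iv_i\Phi_iK_{x_i},$$
where $d_n'$ is the error with the noise set to zero from time $n_0$. By (A.4), $\mathbb E\|d_n'\|^2\le C\lambda^{2s}$. By exogeneity, the sum has mean square at most $Ca\,\mathbb E\sum_j\sum_ia_ip_{ij}^2$, where $p_{ij}=(\Phi_i^*e_j)(x_i)$.

We apply the comparison argument of [19] backward in time. For $\epsilon\in\{0,1\}$, the vectors $w_i=\Phi_i^*e_j-\epsilon\pi_{i,n}e_j$ satisfy
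$$w_{i-1}=(1-a_i\lambda_i)w_i-a_ip_{ij}K_{x_i},\qquad w_{n-1}=(1-\epsilon)e_j.$$
Hence
$$\|w_{i-1}\|^2\le\|w_i\|^2-\tfrac12a_ip_{ij}^2+\epsilon a_i\pi_{i,n}^2e_j(x_i)^2 .$$
Summing for each value of $\epsilon$ gives $\sum_ia_ip_{ij}^2\le2\min\{1,2\mu_j/\lambda\}$. The sum over $j$ is at most $C\mathcal D(\lambda)$. ■

**Proof of Theorem IV.1.** For the upper bound, $a_k\le1/2$ gives $u_{k+1}\le(1-ra_k)u_k+2a_k^2$. Induction yields $u_k\le4a_k/r$.

The lower bound rests on a dichotomy. When the evaluation point is noisy, the stream uses that noise to cancel the signal. The remaining evaluation points carry too little noise for the algorithm to move far.

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Write $f_k=(X_k,Y_k)$ and $d_k=f_k-f^\star$, where
$$f^\star=(0,\theta),\qquad\theta=\min\Big\{b,\frac1{100r\sqrt n}\Big\}.$$
Let $\mathbf C=(c_{ki})_{0\le k,i\le n}$ be the strictly lower triangular coefficient matrix of (2).

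*Step 1: deterministic excitation levels.* We define $p_k,q_k$ recursively, together with
$$\mathbf P=\operatorname{diag}(p_k),\quad\mathbf Z=\operatorname{diag}(p_k+q_k),\quad\mathbf B=(I+\mathbf C\mathbf Z)^{-1}\mathbf C,\quad\gamma_k^2=\sum_{i<k}B_{ki}^2p_i .$$
Since $\mathbf B=\mathbf C-\mathbf C\mathbf Z\mathbf B$, the number $\gamma_k$ depends only on $p_i,q_i$ with $i<k$. For $k<n$, put
$$(p_k,q_k)=\begin{cases}(1/12,\ 0),&\gamma_k^2\le576r\theta^2\quad(\text{a quiet step}),\\(48r\theta^2/\gamma_k^2,\ 2r),&\text{otherwise}\quad(\text{a noisy step}).\end{cases}$$
Put $p_n=q_n=0$. Then $p_k\le1/12$, and $\mathbf N=\mathbf P^{1/2}\mathbf B\mathbf P^{1/2}$ has Frobenius norm satisfying
$$\|\mathbf N\|_F^2=\sum_{k<n}p_k\gamma_k^2\le48nr\theta^2\le0.0048/r. \tag{A.6}$$

*Step 2: a family of streams.* Fix $z\in\mathbb C$ with $|z|\le1-12r$. We construct $\mathcal F_{k-1}$-measurable symmetric matrices with
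$$rI\preceq T_k\preceq I/3,\qquad(T_k)_{11}\ge p_k/2,$$
$$T_kd_k=\Big((p_k+q_k)X_k,\ \ \big(q_k+(1+z)p_k\big)(Y_k-\theta)+q_k\theta\frac{|X_k|}{\mathbb E|X_k|}\Big). \tag{A.7}$$
The last term is absent at quiet steps.

The input is $x_k=L_k\epsilon_k$. Here $L_k$ is the lower triangular Cholesky factor of $T_k$, and $v_k$ and the three entries of $\epsilon_k$ are fresh independent signs. Thus $\|x_k\|\le1$, and $x_k$ has conditional covariance $T_k$. From time $n$ on we take $T_k=I/3$.

Suppose that the stream has been built before time $k\le n$. By (2) and (A.7), $X_k=\sum_{i<k}B_{ki}\xi_i$, where $\xi_i$ now denotes the conditionally centered first coordinate of $(v_i-d_i^\top x_i)x_i$. The sign $\sigma_i=v_i\epsilon_{i,1}$ is independent of $(\mathcal F_{i-1},\epsilon_i)$, so
$$\mathbb E[\xi_i|\mathcal F_{i-1},\sigma_i]=\sqrt{(T_i)_{11}}\,\sigma_i .$$
For convex $\phi$ and $\mathcal F_{i-1}$-measurable $y$, Jensen's inequality therefore gives
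$$\mathbb E\phi(y+B_{ki}\xi_i)\ge\mathbb E\phi\big(y+B_{ki}\sqrt{p_i/2}\,\sigma_i\big).$$
Apply this for $i=k-1,\dots,0$, starting from $\phi=|\cdot|$ and averaging over each sign in turn, which preserves convexity. Khintchine's inequality $\mathbb E|\sum b_i\sigma_i|\ge(\sum b_i^2/3)^{1/2}$ then yields
$$\mathbb E|X_k|\ge\gamma_k/\sqrt6 . \tag{A.8}$$

We now define $T_k$ for $k<n$. If $\|w'\|\le t\|w\|$, a scaled reflection is a symmetric matrix of norm at most $t$ that maps $w$ to $w'$, and it can be chosen measurably. So choose a symmetric $U$ on $\mathbb C=\mathbb R^2$ with
$$\|U\|\le|z|,\qquad U(Y_k-\theta)=z(Y_k-\theta).$$
Let $M=\operatorname{diag}(p_k+q_k,q_k,q_k)$. At a quiet step put $\Delta=0$. At a noisy step choose a symmetric $\Delta$ with
$$\Delta M^{1/2}d_k=\big(0,\ \sqrt{2r}\,\theta|X_k|/\mathbb E|X_k|\big),\qquad\|\Delta\|\le\tfrac12 .$$
This is possible because $\|M^{1/2}d_k\|\ge\sqrt{p_k}|X_k|$, and $p_k(\mathbb E|X_k|)^2\ge8r\theta^2$ by (A.8). Set
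$$T_k=M^{1/2}(I+\Delta)M^{1/2}+\big(0\oplus p_k(I+U)\big).$$
Then (A.7) holds, $(T_k)_{11}\ge p_k/2$, and $\|T_k\|\le\frac32(\frac1{12}+2r)+\frac16\le\frac13$. At a noisy step $T_k\succeq M/2\succeq rI$. At a quiet step $T_k\succeq\frac{1-|z|}{12}I\succeq rI$. This completes the construction.

*Step 3: the mean output.* Let $m=(\mathbb EY_k)_{k\le n}$. Taking expectations in (2) and (A.7), the two terms $q_k\theta$ cancel:
$$m=\mathbf C\big(-(\mathbf Z+z\mathbf P)m+(1+z)\theta\mathbf P\mathbf 1\big).$$
Solving for $m$ gives $1-\mathbb EY_n/\theta=F(z)$, where
$$F(z)=1-(1+z)\big[\mathbf B\mathbf P^{1/2}(I+z\mathbf N)^{-1}\mathbf P^{1/2}\mathbf 1\big]_n .$$
The matrices do not depend on $z$, and $\mathbf N$ is strictly lower triangular. So $F$ is a polynomial, and $F(-1)=1$.

*Step 4: growth of $F$.* Suppose that $\mathbb E\|d_n\|^2\le\theta^2/9$ on all these streams. Then $|F|\le1/3$ for $|z|\le1-12r$, and $\gamma_n\le\theta$ by (A.8).

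We use Carleman's inequality ([20]):
$$\|(I+z\mathbf N)^{-1}\|^2\le\exp(1+|z|^2\|\mathbf N\|_F^2).$$
To verify it, note that $\det(I+z\mathbf N)=1$. The squared singular values $t_i$ of this matrix thus satisfy $\sum_i(t_i-1-\log t_i)=|z|^2\|\mathbf N\|_F^2$, and every summand is nonnegative.

By (A.6), on $|z|=2$,
$$|F(z)|\le1+3\theta\sqrt{n/12}\,\exp\big(\tfrac12+0.0096/r\big)\le\exp\big(1/(40r)\big).$$
Apply Hadamard's three-circles theorem with radii $1-12r$, $1$ and $2$. Since $F(-1)=1$,
$$0\le-\log3\cdot\log2+\frac1{40r}\log\frac1{1-12r}\le-0.76+0.36,$$
a contradiction. Hence some stream has mean square error above $\theta^2/9$. ■

**Proof of Corollary IV.1.** Let $\mathcal Q\subset\ell^2$ be the product of the three-dimensional balls of radii $2^{-j}$, $j\ge1$. It is compact and convex, so the Hahn–Mazurkiewicz theorem gives a continuous surjection $\iota:[0,1]\to\mathcal Q$. Put $K(x,x')=\langle\iota(x),\iota(x')\rangle$. Then $\mathscr H_K=\ell^2$, and any $\mathcal Q$-valued feature is realized by its smallest preimage. Let $R$ equal $2r_jI$ on block $j$, where $r_j=4^{-j^2}/72$.

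Run the preceding construction on block $j$, rescaled to the unit ball, with $r=4^jr_j$ and $b=2^{-j}r_j^s$. Fill each other block $i$ with fresh independent signs times $\sqrt{r_i}$. Then $T_k\succeq R/2$. The added coordinates change neither (A.7) nor $\mathbb E[\xi_i|\mathcal F_{i-1},\sigma_i]$, so the proof applies. The mean square error is at least
$$10^{-5}\min\{r_j^{2s},\ 4^{-j}/(nr_j^2)\}.$$
Take the first $j$ with $r_j\le n^{-1/(2+2s)}$. Then $j=O(\sqrt{\log n})$, and (i) follows.

Here $\mathcal D(\lambda)=O(\log^2(1/\lambda))$. Parts (ii) and (iii) follow from Proposition IV.1 with $\tau_2=1/(2+2s)$ and $\tau_2=1/(1+2s)$ respectively, and $\tau_1$ close to $1-\tau_2$. ■

## Appendix B. Proofs in Section V

Write $(\cdot,\cdot)_2$ and $\|\cdot\|_2$ for the inner product and norm of $L^2[0,1]$. Then $T_kf=R(\rho_kf)$ and $\langle Ry,f\rangle=(y,f)_2$. Let $\{e_j\}$ be the real Fourier basis of $\mathscr H_K$, with $e_j=\sqrt{2\mu_j}\cos2\pi jx$ for $j\ge1$. Translation invariance gives
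$$\psi(t)=\sum_j\frac{\mu_j}{1+t\mu_j},\qquad\int_0^{1/\nu}\psi=\mathcal D(\nu),\qquad\psi(1/\nu)\le\nu\mathcal D(\nu).$$
Put $\omega=\omega_n$ and
$$\nu_n=\min\{1,\max\{\lambda,\omega/a\}\},\qquad\mathcal V_n=\frac{a\nu_n\mathcal D(\nu_n)}\lambda,\qquad\varrho(\nu)=\frac1{\mathcal D(\nu)}\sum_{\mu_j\le\nu}\Big(\frac{\mu_j}\nu\Big)^2 .$$
Note that $\varrho\le1/\log2$. Choose $J\ge1$ so that $\mu_J$ is the largest eigenvalue not exceeding $\lambda$.

In the Sobolev case, uniformly for $\nu\in[\lambda,1]$,
$$\mathcal D(\nu)\asymp\nu^{-\beta},\quad\varrho(\nu)\asymp1,\quad\mu_J\asymp\lambda,\quad\sum_{\mu_j\le\lambda}\mu_j\asymp\lambda^{1-\beta},\quad\mathcal V_n\asymp n^{-\zeta}. \tag{B.1}$$
In the Gaussian case these relations hold up to factors $n^{o(1)}$.

**Lemma B.1.** *There is $c_*>0$ such that the following holds for large $n$. Let $\nu\in[\lambda,1]$ and $\delta>0$ satisfy $\max\{\delta,\lambda/\nu\}\le c_*\varrho(\nu)^2$, and put $\Gamma=a\nu\mathcal D(\nu)$. There is a stream with $f^\star=0$,*
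$$|\rho_k-1|\le\delta\le\tfrac12,\qquad\|\rho_{k+1}-\rho_k\|_\infty\le\delta a\nu,\qquad\rho_k=\rho_n\ \text{ for }k>n,$$
*such that*
$$\mathbb E\langle f_k,e_J\rangle\ge c\,\delta\varrho(\nu)^2\sqrt{\mu_J\Gamma}/\lambda,\qquad n/2\le k\le n .$$

*Proof.* The constants below do not depend on $\nu$ or $\delta$. Write $\varrho=\varrho(\nu)$, $\varphi=\sqrt2\cos2\pi Jx$, $L=\lceil1/(a\nu)\rceil=o(n)$, and
$$S_k^2=\mathbb E\langle R(I+R/\nu)^{-1}f_k,f_k\rangle.$$

*Step 1: a bound for all such streams.* Any stream with the stated density bounds has $T_{k+1}\succeq(1-2a\nu)T_k$. So Lemma A.1 applies on $[n_0,n)$ with $t_k\equiv1/(8\nu)$ and $g=0$. Operator monotonicity gives $Q_kT_k\succeq\frac12R(I+R/\nu)^{-1}$. Also, (A.4) gives $\sum_{i=n_0}^{k-1}a_i\pi_{i,k}\ell_i\le C/\lambda$. Summing (A.2), we obtain
$$\sum_{i=n_0}^{k-1}a_i\pi_{i,k}S_i^2\le C_0\Gamma/\lambda,\qquad n/2\le k\le n. \tag{B.2}$$
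Define
$$w_{i,k}=a_i\prod_{l=i+1}^{k-1}(1-a_l(\mu_J+\lambda_l))\le a_i\pi_{i,k}.$$
Telescoping gives $\sum_{i=n_0}^{k-1}w_{i,k}\ge c_0/\lambda$ for the same $k$. Fix $C_1=2C_0/c_0$.

*Step 2: construction.* The noises are independent fair signs. Use uniform inputs before $n_0$. Then repeat the following cycle until time $n$, where the density is frozen.

1. *Rest.* Use uniform inputs for $L$ steps.
2. *Wait.* Continue with uniform inputs until the first time $b$ with $S_b^2\le C_1\Gamma$. This time is deterministic.
3. *Push.* For $0\le l<L$, use $\rho_{b+l}=1-\delta\chi_l\operatorname{sgn}(\varphi X)$, where
$$\chi_l=\frac{\min\{l,L-l\}}L,\qquad m_l^0=\prod_{i=b}^{b+l-1}\big(I-a_i(R+\lambda_iI)\big)f_b,\qquad X=\frac1L\sum_{l<L}\chi_lm_l^0 .$$

The densities in a push are $\mathcal F_{b-1}$-measurable, and the stated density bounds hold. With $h_i=\mathbb E((1-\rho_i)f_i,\varphi)_2$, equation (A.1) gives
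$$\mathbb E\langle f_k,e_J\rangle=\sqrt{\mu_J}\sum_{i=n_0}^{k-1}w_{i,k}h_i. \tag{B.3}$$

*Step 3: the effect of one push.* Summing a geometric series in each Fourier mode gives
$$\mathbb E\|X\|_2^2\le\frac1L\sum_{l<L}\mathbb E\|m_l^0\|_2^2\le CS_b^2\le C\Gamma. \tag{B.4}$$
Let $z_l=\mathbb E[f_{b+l}|\mathcal F_{b-1}]-m_l^0$ and $i=b+l$. Then $z_0=0$ and
$$z_{l+1}=(1-a_i\lambda_i)z_l-a_iR\big(\rho_iz_l-(1-\rho_i)m_l^0\big).$$
Since $\|Ry\|\le\|y\|_2$, $\rho_i\ge1/2$ and $a_i$ is small,
$$\|z_{l+1}\|^2\le\|z_l\|^2-\tfrac14a_i\|z_l\|_2^2+3a_i\delta^2\|m_l^0\|_2^2 .$$
Thus $\sum_l\mathbb E\|z_l\|_2^2\le C\delta^2L\Gamma$. By the Cauchy–Schwarz inequality,
$$\sum_{l<L}h_{b+l}\ge\delta L\Big(\mathbb E\!\int|\varphi||X|-C\delta\sqrt\Gamma\Big),\qquad\sum_{l<L}|h_{b+l}|\le C\delta L\sqrt\Gamma. \tag{B.5}$$

*Step 4: a lower bound on $X$.* Let $W$ have Fourier coefficients $(\mu_j/\nu)\mathbf 1_{\{\mu_j\le\nu\}}$, and put
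$$Z(x)=\sum_{i=b-L}^{b-1}v_iW(x-x_i).$$
The inputs in this sum are independent and uniform. Therefore
$$\mathbb E[v_iW(x-x_i)f_b]=a_i\prod_{l=i+1}^{b-1}\big(I-a_l(R+\lambda_lI)\big)RW(x-\cdot).$$
On modes with $\mu_j\le\nu$, both this product and the multiplier taking $f_b$ to $X$ are at least $c$, because $aL(\mu_j+\lambda)\le C$. Hence, for every $x$,
$$\mathbb E[X(x)Z(x)]\ge caL\sum_{\mu_j\le\nu}\mu_j^2/\nu\ge c\varrho\,\mathcal D(\nu).$$
Both $\|W\|_2^2$ and $\|W\|_\infty$ are at most $\sum_{\mu_j\le\nu}\mu_j/\nu\le\min\{2\mathcal D(\nu),L\}$. So
$$\mathbb EZ(x)^4\le3L^2\|W\|_2^4+L\|W\|_\infty^2\|W\|_2^2\le CL^2\mathcal D(\nu)^2 .$$
For the measure $|\varphi(x)|\,dx\,d\mathbb P$, Hölder's inequality reads
$$\Big(\int XZ\Big)^2\le\int|X|\,\Big(\int X^2\Big)^{1/2}\Big(\int Z^4\Big)^{1/2}.$$
With (B.4) and $\Gamma\asymp\mathcal D(\nu)/L$, this yields
$$\mathbb E\int|\varphi||X|\ge c\varrho^2\sqrt\Gamma. \tag{B.6}$$

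*Step 5: accumulation.* Fix $k\in[n/2,n]$, and give step $i$ the weight $w_{i,k}$. By (B.2) and the choice of $C_1$, the waiting steps have total weight at most $c_0/(2\lambda)$. The rest and push of an unfinished cycle have weight at most $C/\nu$. In a finished cycle, the rest weighs at most $C$ times the push. For small $c_*$, the finished pushes therefore have total weight at least $c/\lambda$.

Within one push, the weights vary by a factor $1+O(L/n+a\lambda L)=1+O(\lambda/\nu)$. So (B.5) and (B.6) give, for small $c_*$,
$$\sum_iw_{i,k}h_i\ge\frac{c\,\delta\sqrt\Gamma}\lambda\big(\varrho^2-C\delta-C\lambda/\nu\big)-\frac{C\delta\sqrt\Gamma}\nu .$$
The last term accounts for an unfinished push. Decreasing $c_*$ if necessary and using (B.3) proves the lemma. ■

**Proof of Theorem V.1.** Put $\vartheta=\min\{1,\omega/(a\lambda)\}$. By (B.1), the two claimed orders are
$$\lambda^{2s}+\mathcal V_n\qquad\text{and}\qquad\lambda^{2s}+\frac{\mathcal D(\lambda)}{n\lambda}+\vartheta^2\mathcal V_n .$$

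*Upper bound for $f_n$.* Assumption V.1 gives $T_{k+1}\succeq(1-2\omega_k)T_k$. Let $\bar t=c\min\{a/\omega,1/\lambda\}\le1/\nu_n$, with $c$ so small that $2\omega_k\bar t\le a_k/8$ on $[n_0,n]$. Lemma A.1 applies with
$$t_k=\min\Big\{\bar t,\ \frac18\sum_{i=k}^{n-1}a_i\Big\}.$$
Since $t_n=0$, we have $V_n=u_n$. Hence
$$u_n\le C\lambda^{2s}+Ca\sum_{i=n_0}^{n-1}w_ia_i(1+\ell_i),\qquad w_i=\pi_{i,n}\psi(t_i).$$
The $w_i$ are nondecreasing and lie in $[0,1]$. By (A.4), $a_i\ell_i\le2(u_i-u_{i+1})+Ca_i$. Summation by parts bounds $\sum_iw_i(u_i-u_{i+1})$ by $\max_{n_0\le i<n}u_i$.

Since $1+\bar t\ge c/\nu_n$, we have $\psi(\bar t)\le2\psi(1+\bar t)\le C\nu_n\mathcal D(\nu_n)$. Splitting according to whether $t_i=\bar t$ gives
$$\sum_iw_ia_i\le\frac{\psi(\bar t)}\lambda+8\int_0^{\bar t}\psi\le\frac{C\nu_n\mathcal D(\nu_n)}\lambda .$$
Thus $u_n\le Cb_n+Ca_n\max_{n_0\le i<n}u_i$, where $b_n=\lambda_n^{2s}+\mathcal V_n$. Since $b_i\le Cb_n$ on $[n_0,n]$ and $a_n\to0$, induction gives $u_n\le Cb_n$.

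*Upper bound for $\bar f_n$.* If $\omega\ge a\lambda$, use convexity. Otherwise $\nu_n=\lambda$. Following Polyak and Juditsky ([21]), rewrite (A.1) as
$$d_k=(a_kA_k)^{-1}(d_k-d_{k+1})-\lambda_kA_k^{-1}f^\star+A_k^{-1}\xi_k ,$$
and average over $n/2\le k<n$.

We have $\pm(T_{k+1}-T_k)\preceq\omega_kR$ and $\|A_k^{-1}R^{1/2}\|^2\le2/\lambda_k$. The resolvent identity therefore gives
$$\|(a_{k+1}A_{k+1})^{-1}-(a_kA_k)^{-1}\|\le C\frac{\omega+1/n}{a\lambda}.$$
By summation by parts, the first average has mean square at most
$$C\big(\vartheta^2+(na\lambda)^{-2}\big)\big(\lambda^{2s}+a\mathcal D(\lambda)\big).$$
This is within the claimed bound because $na\lambda\to\infty$. The second average has squared norm at most $C\lambda^{2s}$ by (A.3).

The terms of the third average are orthogonal, and
$$\mathbb E\|A_k^{-1}\xi_k\|^2\le C\lambda^{-2}\psi(1/\lambda)(1+\ell_k).$$
By (A.4) and Proposition IV.1(i), $\sum_{n/2\le k<n}\ell_k\le Cn$. So this average contributes at most $C\mathcal D(\lambda)/(n\lambda)$.

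*Lower bounds from i.i.d. uniform inputs.* Take $f^\star=\mu_J^se_J$. The numbers $m_k=\mu_J^{-s}\mathbb E\langle f_k,e_J\rangle$ satisfy
$$m_{k+1}=(1-a_k(\mu_J+\lambda_k))m_k+a_k\mu_J.$$
They are $O(\mu_J)$ during any fixed initial period. Afterwards $m_k\le1/2$ is preserved up to time $n$, because $\mu_J\le\lambda_k$. Both estimates thus have mean square error at least $\mu_J^{2s}/4$.

Next take $f^\star=0$ and independent sign noise. The variables $\langle\xi_i,e_j\rangle$ are orthogonal in $i$, with variance at least $\mu_j$. Suppose that $\mu_j\le\lambda$. The coefficient of $\langle\xi_i,e_j\rangle$ in $\langle f_k,e_j\rangle$ is positive for $n_0\le i<k\le n$, and at least $ca$ if also $k-i\le1/(a\lambda)$. Its coefficient in $\langle\bar f_n,e_j\rangle$ is therefore at least $c/(n\lambda)$ for $n/2\le i\le3n/4$. Hence
$$\mathcal E(f_n)\ge\frac{ca}\lambda\sum_{\mu_j\le\lambda}\mu_j,\qquad\mathcal E(\bar f_n)\ge\frac c{n\lambda^2}\sum_{\mu_j\le\lambda}\mu_j .$$
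By (B.1), it remains to bound both errors below by $c\vartheta^2\mathcal V_n$.

*Lower bound from feedback.* In the Sobolev case, apply Lemma B.1 with
$$\nu=\max\{\nu_n,C_2\lambda\},\qquad\delta=c_2\min\{1,\omega/(a\nu)\},$$
where $C_2$ is large and $c_2$ is small. The drift is at most $\omega$ before time $n$ and zero afterwards, so Assumption V.1 holds. Since $\nu\asymp\nu_n$ and $\delta\asymp\vartheta$, both $\|\mathbb Ef_n\|^2$ and $\|\mathbb E\bar f_n\|^2$ are at least $c\vartheta^2\mathcal V_n$.

In the Gaussian case, take $\nu=\min\{1,n^\varepsilon\nu_n\}$ and $\delta=n^{-\varepsilon}\min\{1,\omega/(a\nu)\}$. The same bound holds up to a factor $n^{-4\varepsilon-o(1)}$, for every $\varepsilon>0$. ■

**Proof of Corollary V.1.** The exponent $\zeta$ is nondecreasing in $\tau_1$. As $\tau_1\uparrow1-\tau_2$, it tends to
$$\max\big\{1-2\tau_2,\ \beta+(1-\beta)\min\{\tau_3,1\}-(1+\beta)\tau_2\big\}.$$
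Balancing this with $2s\tau_2$ gives $\eta$.

The exponent of $\bar f_n$ is never below that of $f_n$, and the two agree if $\tau_1+\tau_2\ge\tau_3$. Otherwise it equals
$$\min\{2s\tau_2,\ 1-(1+\beta)\tau_2,\ 2\tau_3-\tau_1-(2+\beta)\tau_2\}.$$
This is optimized by $\tau_1\downarrow0$ and $\tau_2=\min\{\frac1{1+2s+\beta},\frac{2\tau_3}{2+2s+\beta}\}$, which gives $\bar\eta$. The statement about exogenous streams follows from Proposition IV.1(ii). ■

## References

[1] Y. Chen, T. Li and X. Zhang, "Online regularized statistical learning in reproducing kernel Hilbert space with non-stationary data," arXiv:2404.03211.

[2] P. Tarrès and Y. Yao, "Online learning as stochastic approximation of regularization paths," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[3] A. Dieuleveut and F. Bach, "Nonparametric stochastic approximation with large step-sizes," *Ann. Statist.*, vol. 44, 2016.

[4] Z.-C. Guo and L. Shi, "Fast and strong convergence of online learning algorithms," *Adv. Comput. Math.*, vol. 45, 2019.

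[5] G. Blanchard and N. Mücke, "Optimal rates for regularization of statistical inverse learning problems," *Found. Comput. Math.*, vol. 18, 2018.

[6] S. Smale and D.-X. Zhou, "Online learning with Markov sampling," *Anal. Appl.*, vol. 7, 2009.

[7] G. Bresler, P. Jain, D. Nagaraj, P. Netrapalli and X. Wu, "Least squares regression with Markovian data: Fundamental limits and algorithms," arXiv:2006.08916.

[8] D. Huo, Y. Chen and Q. Xie, "Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes," arXiv:2210.00953.

[9] Y. Zhang, D. Huo, Y. Chen and Q. Xie, "Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA," *ACM SIGMETRICS*, 2024.

[10] "Enhancing stochastic optimization for statistical efficiency using ROOT-SGD with diminishing stepsize," arXiv:2407.10955.

[11] L. Guo, "Estimating time-varying parameters by the Kalman filter based algorithm: Stability and convergence," *IEEE Trans. Autom. Control*, vol. 35, 1990.

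[12] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NIPS*, 2011.

[13] Y. Jin, X. Zheng and L. Guo, "Momentum LMS theory beyond stationarity: Stability, tracking, and regret," arXiv:2602.11995.

[14] S. Sahu, C. J. Hogan and M. T. Wells, "On the provable suboptimality of momentum SGD in nonstationary stochastic optimization," arXiv:2601.12238.

[15] A. Vasin and A. Gasnikov, "Applying potential theory to lower bounds for gradient methods with a relative error oracle," arXiv:2611.38643.

[16] A. V. Knyazev and I. Lashuk, "Steepest descent and conjugate gradient methods with variable preconditioning," *SIAM J. Matrix Anal. Appl.*, vol. 29, 2007.

[17] D. Yarotsky, "Corner gradient descent," arXiv:2504.12519.

[18] A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, vol. 19, 2009.

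[19] N. Cesa-Bianchi, P. M. Long and M. K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Trans. Neural Netw.*, vol. 7, 1996.

[20] N. Dunford and J. T. Schwartz, *Linear Operators, Part II*, Section XI.6, Interscience, 1963.

[21] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.
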